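# How Far Must a Cooperative Graph Neural Network Look Ahead?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative graph neural network (Co-GNN) has two parts: an action network decides which nodes listen and which broadcast, and an environment network passes messages accordingly. The action network can look $k$ hops ahead, but it hands over only one of four actions per node and layer. We ask how many layers this look-ahead can save. For deterministic actions, we answer this up to constant factors for every $k$. The least number of layers with which one Co-GNN matches the Weisfeiler-Leman test on all connected graphs with at most $n$ nodes is

$$\Theta\Big(\sqrt{\log n}+\frac{\max(n/2-k,\,0)^2}{n}\Big).$$

A look-ahead of $0.49n$ therefore saves at most a constant factor over ordinary message passing, although three layers then cover the whole graph. A look-ahead of $n/2$ reduces the number of layers to $\Theta(\sqrt{\log n})$, and a longer one gains at most a further constant factor.

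## 1 Introduction

Message-passing neural networks (MPNNs) can distinguish exactly the graphs that the 1-dimensional Weisfeiler-Leman algorithm (1-WL) distinguishes (Xu et al., 2019; Morris et al., 2019). Reaching this limit on $n$-node graphs takes $(1-o(1))n$ layers (Krebs & Verbitsky, 2015).

Finkelshtein et al. (2024) introduced Co-GNNs, which have two depths: the number $L$ of environment layers, and the depth $k$ of the action network that runs before each of them. They describe the action network as a *look-ahead*. In several of their experiments it is the deeper of the two networks, with $k=6$ and $L=2$ on Cycles, and $k=3$ and $L=1$ on IMDB-M.

**Motivation.** *At what rate can one depth be exchanged for the other?* The receptive field has radius $L(k+1)$, which suggests that about $n/k$ layers should be enough. However, everything that the action network computes is discarded, except for two bits per node. Its discoveries survive only if they can be expressed through the choice of edges.

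**Approach.** We treat the actions as a communication channel, and we take them to be deterministic. The model is then exactly invariant, and any saving is due to look-ahead, since there are no random node identifiers. The main difficulty is agreement: distant nodes must abbreviate what they see without giving different things the same name.

**Contributions.** We determine the optimal number of layers for every look-ahead (Theorem 4.1).

- We prove that $\Omega(\sqrt{\log n})$ layers are always needed, and that look-ahead $n/2-s$ requires $\Omega(s^2/n)$ layers. Both bounds allow unlimited width and precision (Section 5.1).
- We show that any number of rounds of 1-WL can be replaced by labels of $O(\sqrt{\log n})$ bits followed by $\lceil\sqrt{\log n}\rceil$ rounds, on graphs of arbitrary degree (Section 5.2).
- We construct an action network that finds such labels without node identifiers and meets both lower bounds (Section 5.3).

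All proofs are in Appendix A.

## 2 Background

**Graphs and Color Refinement.** Let $\mathcal G_n$ be the set of connected, simple, undirected graphs with between $2$ and $n$ nodes and with node features from a fixed finite set. Logarithms are in base $2$. Starting from a node coloring $c$, color refinement computes the *level-$j$ colors*

$$\chi_0(v)=c(v),\qquad \chi_{j+1}(v)=\big(\chi_j(v),\{\!\{\chi_j(u)\mid u\in\mathcal N_v\}\!\}\big).$$

A coloring *refines* another if it separates every two nodes that the other separates. The partition into color classes is *stable*, meaning that it no longer changes, from level $n-1$ on. 1-WL starts from the features, and it distinguishes two graphs if their multisets of colors differ at some level.

The output of a depth-$k$ MPNN at a node is a function of the node's level-$k$ color. On a finite set of inputs, every such function is computed by some depth-$k$ MPNN (Xu et al., 2019; Morris et al., 2019).

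**Cooperative Graph Neural Networks.** The initial state $h_v^{(0)}$ is the feature of $v$. At layer $\ell$, the action network $\pi$ runs on the input graph with the current states and assigns each node an action: Standard (listen and broadcast), Listen, Broadcast, or Isolate. The environment network then computes

$$h_v^{(\ell+1)}=\eta^{(\ell)}\big(h_v^{(\ell)},\mathcal M_v\big).$$

If $v$ listens, $\mathcal M_v$ is the multiset of states of its broadcasting neighbors. Otherwise $\mathcal M_v$ is empty. The graph representation is a function of the multiset of final states.

## 3 Related Work

The known expressiveness result for Co-GNNs concerns sampled actions, which act as node identifiers after sufficiently many layers (Finkelshtein et al., 2024). It parallels results on random features (Abboud et al., 2021; Nerem et al., 2026). Qian et al. (2024) study a related design, in which an upstream network samples edges for a downstream one. To our knowledge, no trade-off between the depths of the two networks has been established in either model.

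For ordinary message passing, Krebs & Verbitsky (2015) and Kiefer & McKay (2020) determine the worst-case number of refinement rounds. Aamand et al. (2022) hash colors to $O(\log n)$ bits, which shortens messages but keeps the number of rounds. Loukas (2020) derives depth lower bounds from limited width. In our setting the width is unlimited, and the bottleneck lies between the two networks.

Distributed computing studies trade-offs between label length and time (Fusco et al., 2016; Feuilloley et al., 2021; Balliu et al., 2024). We borrow from this literature the idea of spreading a string over nearby nodes. There, labels come from an oracle that sees the whole graph, whereas our action network is itself local and anonymous. Our main lower bound combines a fooling argument on mirror-symmetric graphs with the search for a monochromatic cycle. Göös & Suomela (2016) use both devices for locally checkable proofs.

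## 4 Look-ahead versus Depth

A Co-GNN has *look-ahead* $k$ if its action network is an MPNN of depth at most $k$. It is *deterministic* if every node takes its highest-scoring action, with a fixed rule for ties. We do not restrict the widths or the update functions.

By induction on the layers, the state of a node in a deterministic Co-GNN is a function of its 1-WL colors. The model is therefore bounded by 1-WL. It *matches 1-WL on $\mathcal G_n$* if any two graphs in $\mathcal G_n$ that 1-WL distinguishes receive different multisets of final states. Equivalently, every 1-WL-invariant function on $\mathcal G_n$ can be obtained by changing only the readout.

Let $L^*(n,k)$ be the least number of layers of a deterministic Co-GNN with look-ahead $k$ that matches 1-WL on $\mathcal G_n$.

**Theorem 4.1.** *As $n\to\infty$, uniformly in $k\ge0$,*

$$L^*(n,k)=\Theta\Big(\sqrt{\log n}+\frac{\max(n/2-k,\,0)^2}{n}\Big).$$

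| Look-ahead $k$ | Optimal number of layers |
|---|---|
| at most $(1/2-\varepsilon)n$, for fixed $\varepsilon>0$ | $\Theta(n)$ |
| $n/2-n^{a}$, for fixed $1/2<a<1$ | $\Theta(n^{2a-1})$ |
| at least $n/2-\sqrt n\,(\log n)^{1/4}$ | $\Theta(\sqrt{\log n})$ |

The theorem follows from Propositions 5.1, 5.2 and 5.4. The lower bounds use featureless graphs and allow a different action network at every layer. The upper bound shares one action network across layers, as the original architecture does.

## 5 Lower and Upper Bounds

### 5.1 Limits of Look-ahead

**Proposition 5.1.** *For every $k$, $L^*(n,k)=\Omega(\sqrt{\log n})$.*

On a path-like graph, a final state is determined by $O(L)$ nodes and their $L$ actions each. It thus carries $O(L^2)$ bits, and the readout needs states of $\Omega(\log n)$ bits.

**Proposition 5.2.** *If $q=\lfloor (n-2k)/30\rfloor\ge2$, then $L^*(n,k)\ge (q^2-2)/(4n)$.*

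We place two dense blocks near each end of a long path. A shallow environment network can report all four blocks, but it also has to report which ones share an end. For this, the actions must break the mirror symmetry. No node sees both ends, and the actions carry too few bits to compare them.

The proof shows that a single Boolean property already requires this many layers. The bound is specific to deterministic actions. With sampling, $O(\log n)$ layers give all nodes distinct identifiers with high probability, and one more layer reveals the graph.

### 5.2 Short Labels Replace Many Rounds

Put $m=\lceil\sqrt{\log n}\rceil$. Fix a coloring $c$ of a graph with at most $n$ nodes, its refinements $\chi_j$, and a level $t\ge0$. A *key* consists of

- a function $g$ from level-$t$ colors to $\{0,1\}^{4m}$, and
- for each $0\le j<m$, a function $g_j$ from level-$(t+j)$ colors to $\{0,1\}^4$.

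A key gives each node the $8m$-bit label

$$\lambda(v)=\big(g(\chi_t(v)),\,g_0(\chi_t(v)),\dots,g_{m-1}(\chi_{t+m-1}(v))\big).$$

Let $\psi_j$ denote the level-$j$ colors obtained from the coloring $(c,\lambda)$.

**Proposition 5.3.** *If $\chi_t(u)\ne\chi_t(v)$, then a uniformly random key satisfies $\mathbb P(\psi_m(u)=\psi_m(v))\le n^{-3}$.*

The labels are far too short to be distinct. However, a collision that survives $m$ rounds forces $m+1$ independent collisions of $g$. In a dense graph there are many places where these could occur. The four extra bits per level cancel this factor in the union bound.

### 5.3 An Optimal Action Network

**Proposition 5.4.** *With $s=\max(n/2-k,0)$, we have $L^*(n,k)=O(\sqrt{\log n}+s^2/n)$.*

The network runs a constant number of phases, each meant to replace $\Omega(n)$ rounds of 1-WL. The nodes elect keys from a fixed list and write the resulting labels. This handles every pair of nodes that some node can inspect together.

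The remaining pairs lie at opposite ends of a graph that is almost a path. If the middle of the graph sees both ends, it can break the symmetry between them. If it does not, the graph has a description of $O(n+s^2)$ bits, and the path can relay $\Omega(n)$ bits per layer.

## 6 Summary and Outlook

We determined how the depth of a deterministic action network trades against the depth of the environment network. In the worst case, look-ahead saves more than a constant factor only when it approaches half the number of nodes, so the receptive field is a poor guide to its value.

Our upper bound concerns expressiveness: it uses large lookup tables and large constants, and it makes no claim about training. Two open questions are whether networks of polynomial size attain the same bound, and what the trade-off is on graphs of bounded degree.

## A Proofs of Technical Results

The *schedule* of a run is the table of all actions of all nodes. In an $L$-layer Co-GNN with look-ahead $k$, induction on the layers gives two facts.

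- **(F1)** The final state of $v$ is determined by the ball of radius $L$ around $v$ and the schedule on that ball.
- **(F2)** Each action of $v$ is determined by the ball of radius $k+L$ around $v$ and the earlier actions on that ball.

### A.1 Proof of Proposition 5.1

Let $N=\lfloor n/2\rfloor$. Take a path $p_1,\dots,p_N$, choose any subset of $\{p_3,\dots,p_{N-2}\}$, and attach one leaf to each chosen node. The original path is the unique longest path, so we obtain at least $2^{N-5}$ non-isomorphic trees. 1-WL distinguishes non-isomorphic trees (Immerman & Lander, 1990).

In these trees, a ball of radius $L$ has at most $4L+2$ nodes and one of $2^{O(L)}$ rooted shapes. It carries one of at most $4^{L(4L+2)}$ schedules. By (F1), the number of possible final states is $Q=2^{O(L^2)}$, so there are at most $(n+1)^Q$ multisets of final states. Matching 1-WL requires $Q\log(n+1)\ge N-5$, which gives $L=\Omega(\sqrt{\log n})$. ∎

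### A.2 Proof of Proposition 5.2

Consider a deterministic Co-GNN with look-ahead $k$ and $L<(q^2-2)/(4n)$ layers. In particular, $L<q$.

**The Graphs.** Take a path with $n-16q$ nodes, called the *spine*, and number its nodes by *positions* $1,2,\dots$ from each end. At both ends, attach a new node, called a *port*, to each of the positions $1,\dots,2q$ and $4q+1,\dots,6q$. Attach a leaf to every port. Ports and leaves inherit their positions from the spine. There are $n$ nodes in total.

A *block* is a subset of $[q]\times[q]$. At each end, an *outer* block specifies the edges between ports $1,\dots,q$ and ports $q+1,\dots,2q$. An *inner* block specifies the edges between ports $4q+1,\dots,5q$ and ports $5q+1,\dots,6q$. Let $G(X,Y\mid X',Y')$ have outer and inner blocks $X,Y$ on the left and $X',Y'$ on the right.

**Four Equal Schedules.** Let $a(X,Y)$ be the schedule on $G(X,Y\mid X,Y)$. It is mirror-symmetric, because the mirror map is an automorphism of this graph.

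There are $M=2^{q^2}$ blocks and at most $4^{nL}<\sqrt M/2$ schedules. Hence some schedule $a$ arises from more than $2M^{3/2}$ pairs $(X,Y)$. A bipartite graph with $M$ nodes on each side and no 4-cycle has at most $M^{3/2}+M$ edges (Kővári et al., 1954). So there are $X\ne X'$ and $Y\ne Y'$ with

$$a(X,Y)=a(X,Y')=a(X',Y)=a(X',Y')=a.$$

Set $G=G(X,Y\mid X',Y')$ and $H=G(X,Y'\mid X',Y)$.

**The Network Confuses $G$ and $H$.** A node in one half is at distance at least $n/2-14q\ge k+q>k+L$ from every port of the other half. By (F2) and induction on the layers, each half of $G$ and of $H$ acts as it does in the symmetric graph with the same two blocks. Both runs therefore have schedule $a$.

A node with position at most $3q$ is at distance more than $L$ from all ports except those of its own outer block. Every other node is at distance more than $L$ from all ports except those of its own inner block. Consider the bijection from $G$ to $H$ that fixes the nodes of the first kind and mirrors those of the second kind. Each node and its image see the same block, if any, and $a$ is mirror-symmetric. By (F1), the bijection preserves final states.

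**1-WL Distinguishes $G$ and $H$.** 1-WL recognizes the leaves, hence the ports and the spine, and hence all positions. So within $G$, only mirror images can share a stable color. An element of exactly one of $X,X'$ separates a port from its mirror image. This separation spreads along the spine to all other mirror pairs.

All nodes of $G$ thus receive distinct colors, and 1-WL distinguishes $G$ from every graph not isomorphic to it. An isomorphism from $G$ to $H$ would preserve positions, so it would be the identity or the mirror map. The first is excluded by $Y\ne Y'$, and the second by $X\ne X'$. ∎

For any fixed linear order on blocks, $G$ and $H$ disagree on whether the larger outer block and the larger inner block lie at the same end. This is the Boolean property mentioned in Section 5.1.

### A.3 Proof of Proposition 5.3

We use the Littlewood–Offord inequality of Erdős (1945). If $\delta_1,\dots,\delta_p$ are nonzero reals and $b_1,\dots,b_p$ are independent uniform bits, then

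$$\mathbb P\Big(\sum_i\delta_ib_i=0\Big)\le\binom p{\lfloor p/2\rfloor}2^{-p}\le p^{-1/2}.$$

For $0\le j\le m$, let $\approx_j$ be the smallest equivalence relation on nodes that relates $x$ and $y$ whenever $\chi_{t+j}(x)=\chi_{t+j}(y)$ or $\psi_j(x)=\psi_j(y)$. For $j<m$, the following statements hold for both kinds of generating pairs, and hence in general.

1. If $x\approx_{j+1}y$, then $x\approx_j y$, and $x$ and $y$ have equally many neighbors in every class of $\approx_j$.
2. If $x\approx_jy$, then $x$ and $y$ agree on $c$, on $g\circ\chi_t$, and on $g_j\circ\chi_{t+j}$.

**A Collision Forces a Forest.** Suppose that $\psi_m(u)=\psi_m(v)$. We construct pairs $u_j\approx_jv_j$ for $j=m,m-1,\dots,0$, such that the edges $\{\chi_t(u_j),\chi_t(v_j)\}$ form a forest with $m+1$ edges. The construction follows the merging idea of Hopcroft & Karp (1971). Start with $(u_m,v_m)=(u,v)$.

Given the pairs with indices above $j$, let $P$ be the partition obtained from $\chi_t$ by merging the classes of $u_i$ and $v_i$ for all $i>j$. We claim that for some $i>j$, the nodes $u_i$ and $v_i$ have different numbers of neighbors in some cell of $P$.

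Suppose not. We show by induction on $\ell\le t$ that $\chi_\ell$ is constant on the cells of $P$. Since $\chi_t$ refines $\chi_\ell$, it suffices to check that $\chi_\ell(u_i)=\chi_\ell(v_i)$ for all $i>j$. For $\ell=0$, this follows from statements 1 and 2. For the inductive step, $u_i$ and $v_i$ lie in one cell and have equal neighbor counts in all cells, so they agree at the next level. At $\ell=t$ we obtain $\chi_t(u)=\chi_t(v)$, a contradiction.

Fix $i$ as in the claim. For each level-$(t+j)$ color class $X$, put

$$\delta(X)=|\mathcal N_{u_i}\cap X|-|\mathcal N_{v_i}\cap X|,$$

and let $\Delta$ be the set of classes with $\delta(X)\ne0$. By statement 1, $\delta$ sums to zero over every class of $\approx_j$. By statement 2,

$$\sum_{X\in\Delta}\delta(X)\,g_j(X)=0\quad\text{in }\mathbb Z^4.\tag{1}$$

Moreover, some class of $\approx_j$ contains two members $X_j,Y_j$ of $\Delta$ that lie in different cells of $P$. Otherwise $\delta$ would sum to zero over every cell of $P$, contrary to the choice of $i$. Choose any $u_j\in X_j$ and $v_j\in Y_j$. The new edge joins different components of the forest.

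**Counting.** Call the sequence of choices $(i,X_j,Y_j)$, for $j=m-1,\dots,0$, a *record*. The function $\delta$ at step $j$ is determined by the level-$(t+i)$ colors of $u_i$ and $v_i$, because $i>j$. These colors are fixed if $i=m$, and otherwise they appear earlier in the record. The possible records therefore form a tree that does not depend on the key.

At each step there are at most $m$ choices of $i$, followed by at most $|\Delta|^2$ choices of $(X_j,Y_j)$. Equation (1) has probability at most $(|\Delta|^{-1/2})^4=|\Delta|^{-2}$, and different steps use independent functions $g_j$. So the probability that all $m$ equations hold, summed over all records, is at most $m^m$.

For a record that forms a forest, $g$ must also agree on the endpoints of all $m+1$ edges. This event is independent of the equations and has probability $2^{-4m(m+1)}$. Hence

$$\mathbb P(\psi_m(u)=\psi_m(v))\le m^m2^{-4m^2}\le2^{-3m^2}\le n^{-3}.\qquad∎$$

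### A.4 Proof of Proposition 5.4

Let $n$ be large and put $h=\lfloor n/1000\rfloor$. Since $L^*$ is non-increasing in $k$, we may assume that $k\le n/2$. If $s>h/2$, then $s^2/n=\Omega(n)$, and $n$ injective layers with all actions Standard suffice. So assume that $s\le h/2$, and put

$$k'=k-7m,\qquad T=h+2m,\qquad r=\lceil0.495n\rceil+h,\qquad J=\lceil2n/h\rceil.$$

Then $r+T\le k'$ and $J=O(1)$. At most $J$ nodes can be pairwise more than $h$ apart, because their balls of radius $\lfloor h/2\rfloor$ are disjoint and the graph is connected.

Two nodes are *far* if their distance exceeds $0.99n$, and *near* otherwise. A graph is *long* if its diameter exceeds $2k'$.

**Knowing and Writing.** We use injective environment layers whose ranges are disjoint from each other and from the features. A state then determines the layer number and all earlier states of the node. In particular, separated nodes stay separated.

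A node *knows* a quantity *at depth $d$* if the quantity is a function of its level-$d$ color, computed from the current states. This function must be the same for all graphs in $\mathcal G_n$. Knowledge persists, and an action may depend on anything known at depth $k$. If every node $w$ knows $f(w)$ at depth $d$, then $v$ knows at depth $d+j$ the sequences of $f$-values along all walks of length at most $j$ from $v$.

In one layer, every node can *write* a bit that it knows at depth $k$. It chooses Standard for $1$ and Broadcast for $0$. Since every node has a neighbor and all nodes broadcast, a node receives messages exactly when its bit is $1$. A *refinement layer* is one in which all nodes choose Standard.

**Lists.** We have $|\mathcal G_n|\le2^{n^2}$. Suppose that a random object suits each given graph with probability at least $1/2$. By a union bound, as in Newman (1991), some list of $n^2+1$ objects contains a suitable one for every graph. An index into this list has $O(\log n)$ bits. We define the network layer by layer, so whenever we choose a list, the current states are already determined by the input graph.

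**Lemma A.1 (Election).** *Suppose that every node knows an $O(\log n)$-bit value at depth $k'$. After $O(m)$ layers, every node knows the largest value at depth $k$.*

*Proof.* Cut each value into $m$ chunks of $O(m)$ bits. We repeat the following procedure five times.

A node is an *anchor* if no node within distance $2m$ has a larger value. Anchors within distance $2m$ of each other have equal values. A node at distance $i<m$ from the set of anchors writes $i$ and chunk $i$ of the value of its nearest anchors. All other nodes write a blank.

Any walk $x_0,\dots,x_{m-1}$ on which $x_i$ wrote the index $i$ spells the value of the anchor $x_0$, since the nearest anchors of $x_i$ lie within distance $2m$ of $x_0$. The new value of $v$ is the maximum of the old values within distance $m$ of $v$ and of the values spelled by walks starting within distance $n/4$ of $v$. Every new value is thus one of the old values.

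Suppose that $v$ is within distance $n/4$ of a node with the largest value, and let $a$ be a nearest such node. If $\operatorname{dist}(a,v)\le m$, then $v$ obtains this value directly. Otherwise, consider a shortest path $a=x_0,x_1,\dots$ to $v$. For $i<m$, the node $x_i$ is at distance exactly $i$ from the anchors, because a closer anchor would also have the largest value and would be nearer to $v$. So the path spells the largest value.

After five repetitions, every node has the largest value. If the values are known at depth $d\ge k'$, then writing needs depth $d+3m$, and the new values are known at depth $d+m$. Depth $k'+7m=k$ is therefore enough. ∎

The network runs in phases. In a given phase, let $c$ be the coloring by states at its start, and let $\chi_j$ be the refinements of $c$. Let $S$ be the set of level-$T$ colors in the graph, and let $S_j(v)$ be the set of those occurring within distance $j$ of $v$.

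**Lemma A.2 (Relay).** *After $O(1+s^2/n)$ layers, every node $v$ knows at depth $k'$ a set $K(v)$ with $S_r(v)\subseteq K(v)\subseteq S$. If the graph is long, then $K(z)=S$ for some node $z$.*

*Proof.* In a long graph, a shortest path that realizes the diameter misses at most $y=n-2k'=2s+14m$ nodes. The neighbors of a missed node on this path lie among three consecutive nodes. A long graph, its features, and a subset of its nodes can therefore be described with

$$B=O(n+y\log n+y^2)=O(n+s^2)$$

bits. Give a distinct $B$-bit code to each set of level-$T$ colors that occur together in some long graph. Give all other sets one dummy code, which is decoded as the empty set. Cut each code into $h$ chunks of $O(1+s^2/n)$ bits.

Put $A(v)=S_{2h}(v)$, and fix a linear order on sets of colors. Initially all nodes are active. We perform $J$ rounds of the following steps, each of which needs depth at most $T+8h$.

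1. An active node $a$ is a *source* if $A(a)$ is largest in this order among the active nodes within distance $4h$. Sources within distance $4h$ of each other thus have equal sets.
2. A node at distance $i\in[h,2h-1]$ from the sources writes chunk $i-h$ of the code of the set of its nearest sources. It also writes whether $i=h$ and whether $i=2h-1$. All other nodes write a blank.
3. All nodes within distance $2h$ of a source become inactive, and write this fact.

Every round with an active node has a source, and sources of different rounds are more than $2h$ apart. So all nodes become inactive, and the sets $A(a)$ of the sources cover $S$.

Consider a walk $x_h,\dots,x_{2h-1}$ whose endpoints wrote the flags for $h$ and $2h-1$ in the same round. Its distance from the sources must increase at every step. Consecutive nodes have nearest sources within distance $4h$ of each other, so the walk spells the code of a single set $A(a)$.

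Let $K(v)$ be the union of $S_r(v)$ and the sets decoded from all such walks with $\operatorname{dist}(v,x_{2h-1})\le k'-h$. This set is known at depth $k'$ and is contained in $S$.

Now suppose that the graph is long. Let $z$ be a node within distance $n/2$ of all nodes, such as the center of a spanning tree. Fix a round and a set $A$ held by one of its sources. Let $a$ be the source of that round with set $A$ that is nearest to $z$.

If $\operatorname{dist}(a,z)\le2h$, then $A\subseteq S_r(z)$. Otherwise, take a shortest path $a=x_0,x_1,\dots$ to $z$. For $i<2h$, the node $x_i$ is at distance exactly $i$ from the sources, since a closer source would hold $A$ and be nearer to $z$. Moreover,

$$\operatorname{dist}(z,x_{2h-1})\le n/2-2h+1\le k'-h.$$

So $z$ decodes $A$. It follows that $K(z)=S$. ∎

**Lemma A.3 (Labeling).** *After $O(m)$ further layers, the states separate every near pair that $\chi_h$ separates. If the graph is long, they refine $\chi_h$.*

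*Proof.* We use the keys of Section 5.2 with $t=h$. Given a key, $\psi_m(v)$ is a function of $\chi_T(v)$. Call the key *good* for a set of level-$T$ colors if $\psi_m$ separates any two members that differ at level $h$. By Proposition 5.3, a random key is good for $S$ with probability at least $1-1/n$. Fix a list that contains such a key for every graph. It also contains a good key for every $K(v)$.

Initially all nodes are candidates. We hold $J$ elections. A candidate $v$ proposes the pair consisting of $|K(v)|$ and the index of the first key that is good for $K(v)$. Pairs are ordered lexicographically, and all other nodes propose zero. If the result is nonzero, every node writes its label under the elected key. The *winners*, which are the candidates that proposed the result, mark themselves. All nodes within distance $h$ of a winner stop being candidates.

After the elections, we apply $m$ refinement layers. The states then refine $\psi_m$ for every elected key.

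Winners of different elections are more than $h$ apart, so no candidates remain, and every node is within distance $h$ of a winner. Two near nodes are within distance $\lceil0.495n\rceil$ of a common node, and hence within distance $r$ of a winner $w$. Their colors lie in $K(w)$, so the key of $w$ separates them if $\chi_h$ does.

In a long graph, the winners of the first election have $K(w)=S$, so the first key is good for $S$. ∎

**Lemma A.4 (Orientation).** *There is a procedure of $O(m)$ layers with the following property. Suppose that the graph is not long, and that two states $\alpha,\beta$ occur at the start such that every node in state $\alpha$ is far from every node in state $\beta$. Then at the end, no two far nodes have the same state.*

*Proof.* In this proof, the *type* of a node is its state at the start of the procedure. A random function from types to $[n^2]$ is injective on the types of a given graph with probability at least $1/2$. Fix a list that contains such a function for every graph. The procedure has three steps.

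1. Every node proposes the number of types within distance $k'$. The winners of this election mark themselves as *central*. Then the nodes at distance more than $0.35n$ from all central nodes mark themselves as *peripheral*.
2. Let $W(w,j)$ be the set of types of peripheral nodes within distance $j$ of $w$. A node $v$ considers all these sets with $j\le0.3n$ and $\operatorname{dist}(v,w)+j\le k'$. Among pairs of them with $W\not\subseteq W'$, it maximizes $(|W\cup W'|,\,|W|+|W'|)$ lexicographically. It proposes these two numbers, the index of a listed function $\nu$ that is injective on $W\cup W'$, and $\nu(\gamma)$ for some $\gamma\in W\setminus W'$. Ties are broken by fixed orders, and a node without such a pair proposes zero.
3. After this election, the peripheral nodes whose type is mapped to $\nu(\gamma)$ by the elected $\nu$ write a flag. Finally, every node writes whether it is within distance $0.3n$ of a flag.

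**The Graph Is Almost a Path.** Under the hypothesis, the diameter $D$ satisfies $0.99n<D\le2k'$. Let $p_0,\dots,p_D$ be a shortest path, and put $\operatorname{pos}(x)=\operatorname{dist}(p_0,x)$. Fewer than $0.01n$ nodes lie off this path, so every node is within distance $0.01n$ of it. Hence

$$|\operatorname{pos}(x)-\operatorname{pos}(x')|\le\operatorname{dist}(x,x')\le|\operatorname{pos}(x)-\operatorname{pos}(x')|+0.04n.\tag{2}$$

Every far pair thus has one node in the *left tip*, where $\operatorname{pos}<0.05n$, and one in the *right tip*, where $\operatorname{pos}>0.95n$. We may assume that $\alpha$ occurs only in the left tip and $\beta$ only in the right tip.

Let $z=p_{\lfloor D/2\rfloor}$. On each side of $z$, choose a path node at distance between $0.21n$ and $0.23n$ from $z$ that is the only node with its position. This is possible because fewer than $0.01n$ positions are shared. Call these nodes $w_-$ and $w_+$. Each separates the smaller positions from the larger ones.

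If $\operatorname{pos}(x)<\operatorname{pos}(w_-)$, then

$$\operatorname{dist}(x,z)+\operatorname{dist}(z,p_D)=\operatorname{dist}(x,p_D)\le D,$$

so $\operatorname{dist}(x,z)\le k'$. The same argument with $p_0$ applies beyond $w_+$. By (2), all remaining nodes are within distance $0.27n$ of $z$. So $z$ sees every type within distance $k'$.

**The Two Sides.** It follows that $z$ is central and that every central node sees both $\alpha$ and $\beta$. Central nodes therefore have positions in $[0.45n,0.55n]$, and all nodes in the tips are peripheral. By (2), applied to the distance from $z$, each peripheral node has position below $0.19n$ or above $0.8n$. Let $W_-$ and $W_+$ be the sets of types of the peripheral nodes on these two sides. Then $\alpha\in W_-\setminus W_+$ and $\beta\in W_+\setminus W_-$.

A ball of radius at most $0.3n$ meets at most one side, so every set considered in step 2 is contained in $W_-$ or in $W_+$. All paths from $z$ to a side pass through the corresponding node $w_\pm$. Therefore

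$$W\big(w_\pm,\;k'-\operatorname{dist}(z,w_\pm)\big)=W_\pm .$$

These radii are at most $0.29n$, so $z$ considers both sets.

The elected pair consequently has union $W_-\cup W_+$. This union contains $\alpha$ and $\beta$, so one member of the pair comes from each side. Since the sum of their sizes is maximal, the two members are exactly $W_-$ and $W_+$.

Thus flags are written on exactly one side. By (2), all nodes in the tip on that side are within distance $0.3n$ of a flag, and no node in the other tip is. The last bit separates every far pair. ∎

**Completing the Construction.** A phase consists of the procedures of Lemmas A.2 and A.3, one refinement layer, and the procedure of Lemma A.4. Let $c'$ and $c''$ be the states before and after this refinement layer. The phase *succeeds* if $c'$ refines $\chi_h$. We show that at most one phase fails.

First suppose that any two colors of $c''$ occur at some near pair of nodes. We prove by induction on $j\le h$ that $c'$ refines $\chi_j$. This is clear for $j=0$. If it holds for some $j<h$, then $c''$ refines $\chi_{j+1}$. Let $c'(u)=c'(v)$, and choose near nodes $u',v'$, possibly equal, with $c''(u')=c''(u)$ and $c''(v')=c''(v)$. Then $c'(u')=c'(v')$, so $\chi_h(u')=\chi_h(v')$ by Lemma A.3. Hence

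$$\chi_{j+1}(u)=\chi_{j+1}(u')=\chi_{j+1}(v')=\chi_{j+1}(v).$$

This completes the induction, and the phase succeeds.

If a phase fails, then some two colors of $c''$ occur only at far pairs. By Lemma A.3, the graph is also not long. Lemma A.4 then separates all far pairs permanently. Every later phase succeeds, because Lemma A.3 handles the near pairs.

Each successful phase advances color refinement by at least $h$ rounds. After $\lceil n/h\rceil+1=O(1)$ phases, the states therefore refine the stable 1-WL partition of the input. States are functions of 1-WL colors, so they induce exactly this partition. We finish with one more refinement layer.

Suppose that two graphs have the same multiset of final states, and consider the states before the last layer. Each of these states occurs equally often in both graphs and determines the node's feature. It also determines the multiset of neighboring states, in the same way in both graphs. By induction, it determines the 1-WL color at every level, so 1-WL does not distinguish the graphs.

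The network thus matches 1-WL on $\mathcal G_n$. It has look-ahead $k$ and $O(m+s^2/n)$ layers. ∎
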